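# Outliers and the Null Space of Higher Order Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Belkin (2011) proposed the regularizer $f^TL^mf$ with $2m>d$ to remove the spikes that graph Laplacian regularization forms at labeled points in dimension $d\ge2$. We ask whether an unlabeled point that is almost disconnected from the data can change the solution.

We show that it can exactly when $m\ge 2$. For $m>2$ it adds a first order Green's function to the null space, and one vertex with arbitrarily small weights can force any prediction that agrees with the labels. On a submanifold we find the large sample limit with finitely many outliers: the spikes return, now unbounded and at unlabeled locations. The same effect occurs in uncontaminated samples. On a mixture of Gaussians with Gaussian weights and polynomially shrinking bandwidth, no order $m>2$ recovers the continuum spline. With two labels, all these orders give asymptotically the same solution, which is determined by the most isolated part of the sample.

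## 1 Introduction

Given a graph Laplacian $L$ built from labeled and unlabeled points, semi-supervised learning (SSL) by the iterated Laplacian solves

$$\min_f\ \sum_{i=1}^l (f(x_i)-y_i)^2+\mu\langle f,L^mf\rangle. \tag{1}$$

For $m=1$ and $d\ge2$, the solution flattens to a constant with spikes at the labels as unlabeled points are added (Nadler et al., 2009). Zhou and Belkin (2011) proposed taking $2m>d$, so that the continuum solution is continuous. They compare the result to a thin plate spline whose null space contains only constants. Their analysis bounds the density from below. Their synthetic experiment, however, uses two labels on a mixture of two Gaussians, and such a sample contains nearly isolated points.

It is natural to expect that an unlabeled point whose weights tend to zero can be ignored. In this paper we show that this depends on $m$, and that the critical order is 2 in every dimension.

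1. On a fixed graph, the influence of such a point vanishes for $m<2$ and persists for $m\ge2$. For $m>2$ it can dictate the entire solution (Theorem 3 and Corollary 4).
2. On a submanifold with outliers and $m>2$, the limit is a spline whose null space contains unbounded functions. With at least $l-1$ outliers, it depends on neither $m$ nor $\mu$ (Theorem 8).
3. On a mixture of Gaussians, the tails supply the outliers. For $m>2$ the method is inconsistent with any number of labels. With two labels, its limit points solve a second order equation and have infinite Dirichlet energy (Theorem 10).

Since $2m>d$ forces $m>2$ when $d\ge4$, every recommended order is affected in those dimensions.

Continuum limits of higher order regularization were established by Dunlop et al. (2020), García Trillos et al. (2023) and Weihs and Thorpe (2024), all for densities bounded below and without outliers. The closest work on weak edges is Hoffmann et al. (2020). They prove consistency for $(L+\tau^2I)^m$ when each cluster is labeled and the weak weights are $o(\tau^2)$, so the shift hides the small eigenvalues that drive our results. Black et al. (2024) show that the biharmonic distance of an edge, which corresponds to $m=2$, reflects the global structure of a graph. To our knowledge, the transition at $m=2$ and the limits above are new.

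### 1.1 Problem Setup

Consider a connected graph on a finite set $V$ with symmetric weights $w_{xy}\in[0,1]$ and $w_{xx}=1$. Let $\nu$ be the probability measure on $V$ that is either uniform or proportional to the degrees. Inner products and norms are those of $L^2(\nu)$. For a constant $\kappa>0$, define $L$ by

$$\langle f,Lg\rangle=\mathcal E(f,g)=\frac1{2\kappa}\sum_{x,y}w_{xy}(f(x)-f(y))(g(x)-g(y)).$$

The two choices of $\nu$ give multiples of the unnormalized and the random walk Laplacian, and all results hold for both. We write $\mathcal E(f)=\mathcal E(f,f)$. We fix $l\ge2$, the labels $y_i$, $\mu>0$ and a real $m>0$, and denote the solution of (1) by $\hat f$.

For large sample limits, $\Omega$ is either a smooth compact connected $d$-dimensional submanifold of $\mathbb R^N$ without boundary, or $\mathbb R^d$. The density $p$ is smooth and positive. On $\mathbb R^d$ we also assume

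$$|\nabla\log p(x)|\le C(1+|x|),\qquad p(x)\le Ce^{-c|x|}, \tag{2}$$

which holds for every finite mixture of nondegenerate Gaussians. The sample $X=\{x_1,\dots,x_n\}$ is i.i.d. from $p$, and

$$w_{xy}=e^{-|x-y|^2/t},\qquad t=n^{-\beta},\quad 0<\beta<2/d,\qquad \kappa=n^2(\pi t)^{d/2}t/4 .$$

This range includes the bandwidth of Zhou and Belkin (2011, Theorem 4). The continuum operator is

$$\Delta_pf=-q^{-1}\operatorname{div}(p^2\nabla f),$$

where $q=p$ for uniform $\nu$ and $q=p^2/\int p^2$ otherwise.

The constants $c,C>0$ do not depend on $n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

### 1.2 Problem with Outliers

Take a path of three vertices with unit weights and $L=D-W$. Prescribe the values $0$ and $1$ at its ends. The middle value $s$ is then $1/2$ for every $m$.

Now attach an unlabeled vertex $z$ to the last vertex with weight $\epsilon$, and put $j=\epsilon(f(z)-1)$. Then $Lf=(-s,\,2s-1,\,1-s-j,\,j)$, so

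$$\begin{aligned}
f^TLf&=s^2+(1-s)^2+j^2/\epsilon,\\
f^TL^2f&=s^2+(2s-1)^2+(1-s-j)^2+j^2,\\
f^TL^3f&=(3s-1)^2+(2-3s-j)^2+\epsilon(1-s-2j)^2 .
\end{aligned}$$

As $\epsilon\to0$, the minimizing $s$ tends to $1/2$, $5/11$ and $1/3$ respectively. By taking a value of order $1/\epsilon$, the outlier sends a current $j$ into the graph. The price of this current is of order $\epsilon^{m-2}j^2$.

## 2 Iterated Laplacian on Weakly Connected Graphs

This section is deterministic. We first recall some facts about electrical networks, see e.g., (Lyons and Peres, 2016, Chapter 2).

### 2.1 Green's Function Review

Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $L$, with orthonormal eigenvectors $\phi_j$, and let

$$G_m(x,y)=\sum_{j\ge2}\lambda_j^{-m}\phi_j(x)\phi_j(y).$$

For a signed measure $\rho$, write $G_m\rho=\sum_yG_m(\cdot,y)\rho(y)$. Then $\mathcal E(G_1\rho,f)=\rho(f)-\rho(1)\nu(f)$, and the pseudoinverse is $L^+g=G_1(g\nu)$.

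The potential $v_{xy}=G_1(\delta_x-\delta_y)$ has mean zero. By the maximum principle, its oscillation is the effective resistance $R(x,y)$. Hence, for any path from $x$ to $y$,

$$G_1\rho(x)-G_1\rho(y)=\rho(v_{xy}),\qquad |v_{xy}|\le R(x,y)\le\sum_{e\in\text{path}}\kappa/w_e. \tag{3}$$

Put $a_i=(y_i-\hat f(x_i))/\mu$ and $a=\sum_ia_i\delta_{x_i}$. The optimality condition for (1) is $\langle g,L^m\hat f\rangle=a(g)$ for all $g$. Therefore $a(1)=0$, and $\hat f-G_ma$ is constant.

### 2.2 Small Eigenvalues

Partition $V$ into connected parts $Z_0,\dots,Z_k$, with $k\ge1$ and $|Z_0|\ge2$. Let $L_0$ be the operator on $L^2(\nu)$ obtained by deleting the edges between parts. Let $G_m^0$ be its Green's function, summed over nonzero eigenvalues, and let $\gamma$ be its smallest nonzero eigenvalue. Write $\eta=\|L-L_0\|$ and $\nu_*=\min_x\nu(x)$, and let $\nu_j$ be $\nu$ conditioned on $Z_j$.

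If the deleted weights are at most $w^+$, and each part has a spanning tree with weights at least $w^-$, then

$$\eta\le \frac{2|V|w^+}{\kappa\nu_*},\qquad \gamma\ge\frac{w^-}{\kappa|V|}. \tag{4}$$

The first bound is a row sum estimate, and the second is Cauchy–Schwarz along paths.

It is familiar from spectral clustering that the first $k+1$ eigenvectors are nearly constant on each part (Ng et al., 2002). What matters here is their small variation within a part, which $G_m$ amplifies.

**Lemma 1.** *Suppose $\eta\le\gamma/2$, and let $H(x,y)=\sum_{j>k+1}\lambda_j^{-m}\phi_j(x)\phi_j(y)$. There are functions $h_1,\dots,h_k$ and a positive definite $k\times k$ matrix $\Theta$ such that, for some $b_0\in\mathbb R$ and $b\in\mathbb R^k$,*

$$\hat f=b_0+\sum_{j=1}^kb_jh_j+Ha,\quad a(1)=0,\quad a(h_j)=(\Theta b)_j,\quad \hat f(x_i)+\mu a_i=y_i. \tag{5}$$

*They have the following properties.*

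*(i) The function $g=h_j-G_1\nu_j$ satisfies $|g(x)-g(y)|\le R(x,y)\eta/(\gamma\sqrt{\nu_*})$.*

*(ii) If $m>2$, then $\|\Theta\|\le\eta^{m-2}/\nu_*$. If $m\le2$, then*

$$\Theta\ \ge\ \eta^{m-2}\Big(1-\frac{\eta^2}{\gamma^2}\Big)\frac{\nu(Z_0)}{1-\nu(Z_0)}\,I .$$

*If $m=2$ and $k=1$, then also $\Theta\le\nu(Z_0)/\nu(Z_1)$.*

*(iii) Entrywise, $|H-G_m^0|\le(m+2)\sqrt{|V|}\,\eta/(\gamma^{m+1}\nu_*)$.*

*(iv) If $m>2$, the function $g=H(\delta_{x'}-\delta_{y'})$ satisfies $|g(x)-g(y)|\le\gamma^{2-m}R(x,y)R(x',y')$.*

*Proof.* Since $L_0\le L\le L_0+\eta I$, we have $\lambda_{k+1}\le\eta$ and $\lambda_{k+2}\ge\gamma$. Let $\Pi$ project onto the span of $\phi_2,\dots,\phi_{k+1}$, and let $\Pi'$ project onto the span of the later eigenvectors. With $e_j=1_{Z_j}/\nu(Z_j)$, define

$$h_j=L^+\Pi e_j,\qquad \Theta_{ij}=\langle\Pi e_i,L^{m-2}\Pi e_j\rangle .$$

For any $b\in\mathbb R^k$, let $e=\sum_jb_je_j$ and $\bar e=e-\nu(e)$. As $L_0\bar e=0$,

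$$\gamma\|\Pi'e\|\le\|L\bar e\|\le\eta\|\bar e\|.$$

It follows that $(1-\eta^2/\gamma^2)\|\bar e\|^2\le\|\Pi e\|^2\le\|\bar e\|^2$. Since $e$ vanishes on $Z_0$, Cauchy–Schwarz gives

$$\frac{\nu(Z_0)}{1-\nu(Z_0)}|b|^2\le\nu(Z_0)\|e\|^2\le\|\bar e\|^2\le\frac{|b|^2}{\nu_*},$$

and the first two inequalities are equalities when $k=1$. This proves (ii). It also shows that the $h_j$ form a basis of the range of $\Pi$. Expanding $\Pi\hat f$ in this basis and using $a(h_j)=\langle h_j,L^m\hat f\rangle$ gives (5).

For (i), apply (3) to $G_1\nu_j-h_j=L^+\Pi'e_j$. For (iv), note that $g(x)-g(y)=\langle v_{xy},L^{2-m}\Pi'v_{x'y'}\rangle$.

For (iii), let $F$ vanish on $[0,\gamma/2]$, equal $\lambda^{-m}$ on $[\gamma,\infty)$, and be linear in between. Then $H$ and $G^0_m$ are the kernels of $F(L)$ and $F(L_0)$. Expanding in the two eigenbases gives

$$\|F(L)-F(L_0)\|_{HS}\le\operatorname{Lip}(F)\,\|L-L_0\|_{HS}\le(m+2)\gamma^{-m-1}\sqrt{|V|}\,\eta .$$

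Finally, a kernel entry is at most $1/\nu_*$ times the operator norm. □

We regard (5) as a linear system in $(a,b_0,b)$. If all labels are zero, it implies $a(Ha)+\mu|a|^2+b^T\Theta b=0$, so the system is nonsingular. By the same argument it stays nonsingular in two limiting cases:

- $\Theta^{-1}=0$, which means $b=0$.
- $\Theta=0$, provided $1,h_1,\dots,h_k$ are linearly independent on the labeled points.

In all these cases, convergence of the coefficients of (5) implies convergence of its solution.

When $k=l-1$, no limit of $H$ is needed.

**Lemma 2.** *Consider a sequence of partitioned graphs indexed by $n$, with $m>2$ and $k=l-1$. Suppose that $\eta$ and $\eta/\gamma$ are negligible, that $\nu_*\ge n^{-C}$, and that $R\le n^C$ on a set $U$ containing the labeled points. Suppose also that the matrix*

$$\Phi=\big(G_1\nu_j(x_i)-G_1\nu_j(x_1)\big)_{2\le i\le l,\ 1\le j\le k}$$

*satisfies $\|\Phi^{-1}\|\le n^C$. Then, uniformly on $U$, $\hat f$ differs negligibly from the function in $\operatorname{span}(1,G_1\nu_1,\dots,G_1\nu_k)$ that interpolates the labels.*

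*Proof.* By (3) and Lemma 1(i), the increments of $h_j$ on $U$ are at most $n^C$ and differ negligibly from those of $G_1\nu_j$. Write $a=\sum_{i\ge2}a_i(\delta_{x_i}-\delta_{x_1})$. The equations $a(h_j)=(\Theta b)_j$ and Lemma 1(ii) give $|a|\le n^C\eta^{m-2}|b|$. By Lemma 1(iv), the oscillation of $Ha$ on $U$ is at most $n^C(\eta/\gamma)^{m-2}|b|$.

Both bounds are negligible multiples of $|b|$. Subtracting the first label equation in (5) from the others therefore gives $\Phi b=(y_i-y_1)_{i\ge2}$, up to such a multiple. Hence $b-\Phi^{-1}(y_i-y_1)_{i\ge2}$ and $\hat f(x_1)-y_1$ are negligible. □

### 2.3 SSL with One Outlier

Let $X$ be a fixed connected weighted graph containing the labeled points, and let $\sigma$ be a probability measure on $X$. Add an unlabeled vertex $z$ with weights $w_{zx}=\epsilon\sigma(x)$.

**Theorem 3.** *Take $\nu$, $L_0$ and $G_1^0$ at $\epsilon=0$, and let $h=G_1^0\sigma$. If $m>2$, assume that $h$ is not constant on the labeled points. As $\epsilon\to0$, $\hat f$ converges on $X$ to $g+bh$, where $(g,b)$ minimizes*

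$$\sum_{i=1}^l\big(g(x_i)+bh(x_i)-y_i\big)^2+\mu\langle g,L_0^mg\rangle+\mu\theta b^2,\qquad
\theta=\begin{cases}\infty,&m<2,\\ 1/(\nu(X)\nu(z)),&m=2,\\ 0,&m>2.\end{cases} \tag{6}$$

*Here $\theta=\infty$ means $b=0$.*

*Proof.* Apply Lemma 1 with $Z_0=X$ and $Z_1=\{z\}$. Then $\eta\to0$, while $\gamma$ and $\nu_*$ have positive limits. Thus $H\to G_m^0$ and $\Theta\to\nu(X)^2\theta$.

Let $u=G_1\delta_z$. Extend a function $f$ on $X$ by $f(z)=\sigma(f)$. Testing the equation for $u$ with this extension gives

$$\langle u,L_0f\rangle+\frac{\epsilon}{\kappa}\operatorname{Cov}_\sigma(u,f)=\nu(X)\big(\sigma(f)-\nu_0(f)\big).$$

So $u$, and hence $h_1$, tends to $\nu(X)h$ on $X$ modulo constants. After rescaling $b$ by $\nu(X)$, system (5) tends to

$$f=b_0+bh+G_m^0a,\qquad a(1)=0,\qquad a(h)=\theta b,\qquad f(x_i)+\mu a_i=y_i .$$

This is the optimality system of (6). □

For $m<2$, the limit is the solution with $z$ disconnected. For $m\ge2$, the two differ whenever the labels are $y_i=h(x_i)$ and are not all equal. Indeed, equality would force $b=0$ and $a(h)=0$, whereas the disconnected solution has $a(h)=a(G_m^0a)+\mu|a|^2>0$.

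For $m>2$, the function $h$ has joined the null space. It can be chosen at will.

**Corollary 4.** *Let $m>2$, and suppose the labels are not all equal. For every $F:X\to\mathbb R$ with $F(x_i)=y_i$, there is a $\sigma$ such that $\hat f\to F$ on $X$ as $\epsilon\to0$.*

*Proof.* For small $s>0$, $\sigma=\nu_0+s(L_0F)\nu$ is a probability measure on $X$, and $h-sF$ is constant. The objective (6) then vanishes at $g+bh=F$, with $b=1/s$ and $g$ constant. □

## 3 Limit Analysis of Green's Functions

To use Section 2 as $n\to\infty$, we need the limit of $G_1\rho$ for sources $\rho$ that may be singular or may escape to infinity. In this section the graph is $X$, and its form is denoted by $\mathcal E_n$.

### 3.1 Local Estimates

A *box* is the image of $[0,1]^d$ under a smooth embedding into $\Omega$. Its *cells of side $s$* are the images of the dyadic subcubes of side $s$. On a compact $\Omega$ we fix finitely many boxes whose interiors cover it. On $\mathbb R^d$ we use the cubes $[-j,j]^d$, $j\ge1$. Constants may depend on the box.

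Fix $\beta'\in(\beta/2,1/d)$. By Bernstein's inequality and Borel–Cantelli, almost surely the following hold.

- In each box, every cell $Q$ of side at least $n^{-\beta'}$ contains $(1+o(1))n\int_Qp$ points, uniformly in $Q$.
- The degrees divided by $n(\pi t)^{d/2}$ equal $p+o(1)$ uniformly on $X$. Consequently $n\nu(x)=q(x)/p(x)+o(1)$ uniformly.

We work on this event. Cell counts show that, in every box $B$, any two sample points are joined by a path with steps $O(\sqrt t)$. They also give, for $x,x'\in X\cap B$,

$$R(x,x')\le n^C,\qquad \sum_{y\in X\cap B}w_{xy}(|x-y|^2+t)\le C\kappa/n. \tag{7}$$

Following García Trillos and Slepčev (2016), we say that $u_n:X\to\mathbb R$ converges to $u$ in $L^r(B)$ if, for each $\epsilon>0$, some continuous $\varphi$ satisfies

$$\int_B|u-\varphi|^r<\epsilon,\qquad \limsup_n\frac1n\sum_{X\cap B}|u_n-\varphi|^r<\epsilon .$$

We will also use exchangeability. Given the set $X$, the points $x_1,\dots,x_i$ are a uniformly chosen tuple of distinct elements. A property that holds for all but a vanishing fraction of tuples therefore holds for $(x_1,\dots,x_i)$ with probability tending to one.

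Let $u_Q$ be the average of $u$ over $X\cap Q$. Let $\mathcal E_n^B$ be the part of $\mathcal E_n$ coming from pairs in $B$.

**Lemma 5.** *The following hold in every box $B$.*

*(i) For the cells of side $s\ge\sqrt t$,*

$$\frac1n\sum_Q\sum_{X\cap Q}(u-u_Q)^2\le Cs^2\mathcal E_n(u).$$

*(ii) If $u$ vanishes on at least half of $X\cap B$ and is nonzero at no more than $\alpha n$ of its points, then*

$$\frac1n\sum_{X\cap B}u^2\le C(\alpha^{2/d}+t)\mathcal E_n(u).$$

*(iii) If $\mathcal E_n(u_n)$ and $\frac1n\sum_{X\cap B}u_n^2$ are bounded, then a subsequence converges in $L^2(B)$ to some $u$. Along it, for every smooth $\varphi$ supported in the interior of $B$,*

$$\mathcal E_n^B(u_n,\varphi)\to-\int u\operatorname{div}(p^2\nabla\varphi).$$

*Proof.* (i) Take cells $P$ of side $s_0\in[\sqrt t,2\sqrt t)$. Each has of order $nt^{d/2}$ points, and the weights within a cell or between adjacent cells are at least $c$. Hence

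$$\sum_P\sum_{X\cap P}(u-u_P)^2+nt^{d/2}\sum_{P\sim P'}(u_P-u_{P'})^2\le Cnt\,\mathcal E_n(u).$$

Now apply, in each $Q$, the Poincaré inequality for the grid $\{1,\dots,s/s_0\}^d$. Its constant is $O(s^2/s_0^2)$.

(ii) Choose a dyadic $s\in[\sqrt t,1]$ with $s\le C(\alpha^{1/d}+\sqrt t)$ such that $u$ vanishes on at least half of every cell. Then $\sum_{X\cap Q}u^2\le2\sum_{X\cap Q}(u-u_Q)^2$, and (i) applies.

(iii) Along a diagonal subsequence, the averages over every fixed cell converge. Their limits form a martingale bounded in $L^2(B,p)$, with limit $u$. Part (i) then gives $u_n\to u$.

Let $\bar u_n$ be the step function formed by the averages of $u_n$ over cells of side between $n^{-\beta'}$ and $2n^{-\beta'}$. It converges weakly to $u$. Consider

$$I_n=\frac{n^2}{2\kappa}\iint_{B\times B}w_{xy}(\bar u_n(x)-\bar u_n(y))(\varphi(x)-\varphi(y))\,p(x)p(y)\,dx\,dy .$$

The Gaussian kernel expansion (Coifman and Lafon, 2006) gives, uniformly in $x\in B$,

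$$\frac{n^2}{\kappa}\int_Bw_{xy}(\varphi(x)-\varphi(y))p(y)\,dy\to-p(x)^{-1}\operatorname{div}(p^2\nabla\varphi)(x).$$

So $I_n$ has the claimed limit.

Expanding the averages gives $I_n=\frac1{2\kappa}\sum_{x,y\in X\cap B}(u_n(x)-u_n(y))F_{xy}$, where for $x\in Q$ and $y\in Q'$,

$$F_{xy}=\frac{n^2}{|X\cap Q|\,|X\cap Q'|}\iint_{Q\times Q'}w_{x'y'}(\varphi(x')-\varphi(y'))\,p(x')p(y')\,dx'dy' .$$

If $|x-y|>\sqrt t\log n$, both $F_{xy}$ and $w_{xy}$ are negligible, while $|u_n|\le C\sqrt n$. For the other pairs, $n^{-\beta'}\log n=o(\sqrt t)$ gives uniformly

$$F_{xy}=w_{xy}\big[\varphi(x)-\varphi(y)+o(|x-y|+\sqrt t)\big].$$

Cauchy–Schwarz and (7) show that $I_n-\mathcal E_n^B(u_n,\varphi)\to0$. □

### 3.2 Green's Functions

The functions $G_1\rho$ need not have bounded energy. We treat them by the truncation method for elliptic equations with measure data (Boccardo and Gallouët, 1989).

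**Lemma 6.** *Let $\rho_n$ be signed measures on $X$ with zero mass and bounded total variation, converging to $\rho$ against compactly supported continuous functions. Let $\mathcal E_n(u_n,\cdot)=\rho_n$, with $u_n$ having median zero on the first box. Then every subsequence has a further subsequence that converges in $L^1$ on every box to a distributional solution of*

$$-\operatorname{div}(p^2\nabla u)=\rho .$$

*Proof.* Fix a box $B$, and for now normalize $u_n$ to have median zero on $B$. By (3) and (7), $|u_n|\le n^C$ there. For $s>0$, put

$$g_s^\pm=\min\{(\pm u_n-s)_+,\,s\},\qquad \alpha(s)=\tfrac1n\,|\{x\in X\cap B:|u_n(x)|>s\}| .$$

Since $g_s^\pm$ is a nondecreasing 1-Lipschitz function of $\pm u_n$,

$$\mathcal E_n(g_s^\pm)\le\pm\mathcal E_n(u_n,g_s^\pm)=\pm\rho_n(g_s^\pm)\le Cs .$$

Lemma 5(ii) gives $\alpha(2s)\le C(\alpha(s)^{2/d}+t)/s$. Using this twice, starting from $\alpha\le1$, we obtain

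$$\alpha(s)\le C(s^{-1-2/d}+t/s). \tag{8}$$

Let $u_n^A$ be $u_n$ clipped to $[-A,A]$, where $A\ge1$. As above, its energy is at most $CA$. By (8),

$$\frac1n\sum_{X\cap B}|u_n-u_n^A|=\int_A^{n^C}\alpha(s)\,ds\le C(A^{-2/d}+t\log n).$$

By Lemma 5(iii) and a diagonal argument, a subsequence satisfies $u_n^A\to u^A$ for every integer $A$. The last estimate shows that $u^A$ has a limit $u$ in $L^1(B)$, and that $u_n\to u$. By (8), the medians on overlapping boxes differ by $O(1)$. Hence the normalization in the statement, and a single subsequence, serve for all boxes.

It remains to identify the equation. Let $\varphi$ be smooth and supported in the interior of $B$. We first show that pairs with $x\in\operatorname{supp}\varphi$ and $y\notin B$ contribute negligibly to $\mathcal E_n(u_n,\varphi)$. By (3), it suffices that $w_{xy}R(x,y)$ be negligible.

On a compact $\Omega$ this holds because $R\le n^C$ everywhere and $|x-y|\ge c$. On $\mathbb R^d$ there is a sample point $x'\in B$, near the segment from $x$ to $y$, with $|x'-y|\le|x-y|-c$. Therefore

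$$w_{xy}R(x,y)\le n^Cw_{xy}/w_{x'y}\le n^Ce^{-c^2/t}.$$

Next, on $B$ we have $u_n-u_n^A=\sum_s(g_s^+-g_s^-)$, where $s$ runs over $A,2A,4A,\dots$ up to $n^C$. Only pairs that meet the support of $g_s^\pm$ contribute to $\mathcal E_n^B(g_s^\pm,\varphi)$. Cauchy–Schwarz and (7) thus give $|\mathcal E_n^B(g_s^\pm,\varphi)|\le C\sqrt{s\alpha(s)}$. Summing with (8),

$$|\rho_n(\varphi)-\mathcal E_n^B(u_n^A,\varphi)|\le C(A^{-1/d}+\sqrt t\log n)+o(1).$$

Let $n\to\infty$ using Lemma 5(iii), and then let $A\to\infty$. □

On a compact $\Omega$, let $\mathcal G_m$ be the Green's function of $\Delta_p^m$ in $L^2(q)$. For $2m>d$ its eigenfunction series converges uniformly. The function $\mathcal G_1(\cdot,\xi)$ is, up to a constant, the only solution of $-\operatorname{div}(p^2\nabla u)=\delta_\xi-q$. It is smooth away from $\xi$, and unbounded near $\xi$ when $d\ge2$.

The next lemma is an auxiliary consistency statement of the kind studied by Dunlop et al. (2020) and Weihs and Thorpe (2024). We prove it in the form we need. The only property of $\nu$ used in the estimates is $n\nu=q/p+o(1)$.

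**Lemma 7.** *If $\Omega$ is compact and $nt^m\to0$, then $G_m(x_i,x_j)\to\mathcal G_m(x_i,x_j)$ in probability for fixed $i,j$.*

*Proof.* The assumption implies $2m>d$. Lemma 5(iii) and a partition of unity give $\mathcal E_n(\varphi,\psi)\to\int p^2\nabla\varphi\cdot\nabla\psi$ for smooth functions. By the min-max principle, $\limsup_n\lambda_j$ is at most the $j$-th eigenvalue of $\Delta_p$.

By Lemma 5(iii) again, any subsequence has a further one along which all $\phi_j$ converge in $L^2$ to orthonormal eigenfunctions of $\Delta_p$, with eigenvalues $\lim\lambda_j$. The upper bound forces these to form a complete ordered eigenbasis. So each finite part of the series for $G_m$ converges, at all but a vanishing fraction of points and of pairs.

For the remainder, apply Lemma 5(i) to functions with zero average on each of the $O(s^{-d})$ cells of side $s$. This gives $\lambda_j\ge c\min(j^{2/d},1/t)$ for $j\ge C$. Hence, for large $J$,

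$$\frac1n\sum_{x\in X}\sum_{j>J}\lambda_j^{-m}\phi_j(x)^2\le C(J^{1-2m/d}+nt^m).$$

Markov's inequality controls the remainder on the diagonal, and Cauchy–Schwarz controls it off the diagonal. □

## 4 Limit Analysis of the Solutions

We first add outliers to a sample from a submanifold. We then show that samples on $\mathbb R^d$ contain their own.

### 4.1 Submanifold with Outliers

Let $\Omega$ be compact with $d\ge2$. Add fixed unlabeled points $z_1,\dots,z_k\in\mathbb R^N$, at distances $r_1>\dots>r_k>0$ from $\Omega$. Assume that their nearest points $\xi_j\in\Omega$ are unique and distinct, and that $|z_i-z_j|>r_j$ for $i\ne j$. Put

$$K=\begin{cases}0,&m\le2,\\ \min(k,l-1),&m>2.\end{cases}$$

**Theorem 8.** *Assume that $nt^m\to0$ or that $K=l-1$. For every fixed $i$, labeled or not, $\hat f(x_i)\to f^*(x_i)$ in probability, where*

$$f^*=b_0+\sum_{j=1}^Kb_j\,\mathcal G_1(\cdot,\xi_j)+\sum_{i=1}^la_i\,\mathcal G_m(\cdot,x_i).$$

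*Almost surely, the coefficients are uniquely determined by*

$$\sum_ia_i=0,\qquad \sum_ia_i\mathcal G_1(x_i,\xi_j)=0\quad(j\le K),\qquad f^*(x_i)+\mu a_i=y_i\quad(i\le l).$$

*If $K=l-1$, the first two conditions force $a=0$, and the term in $\mathcal G_m$ is absent.*

*Proof.* We first check that $1,\mathcal G_1(\cdot,\xi_1),\dots,\mathcal G_1(\cdot,\xi_K)$ are almost surely linearly independent on the labeled points. By induction on the number of points, it suffices to show that a nontrivial combination $g=b_0+\sum_jb_j\mathcal G_1(\cdot,\xi_j)$ vanishes only on a null set.

Otherwise $g$ vanishes to infinite order at a density point of its zero set. Away from the poles $\Delta_pg=-\sum_{j\ge1}b_j$, so this constant is zero. A solution of $\Delta_pg=0$ on a connected open set that has a zero of infinite order vanishes identically (Aronszajn, 1957). Since $d\ge2$, the complement of the poles is connected. Thus $g=0$ almost everywhere, and all its coefficients vanish.

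Next we find the limit of $u=G_1\delta_{z_j}$ on $X$. Let $\sigma_j$ be the law of the first point of $X$ visited by the random walk from $z_j$. For any neighborhood of $\xi_j$ in $\Omega$, the first step out of $z_j$ lands in it with probability at least $1-Cne^{-c/t}$. Hence $\sigma_j\to\delta_{\xi_j}$.

For a function $f$ on $X$, let $\tilde f$ be its extension by $\tilde f(z_i)=\sigma_i(f)$, and write $\tilde u$ for the extension of $u|_X$. Since $L\tilde f=0$ at the outliers,

$$\sigma_j(f)-\nu(\tilde f)=\mathcal E(u,\tilde f)=\mathcal E(\tilde u,\tilde f)=\mathcal E_n(u,f)+\mathcal E^{\rm out}(\tilde u,\tilde f).$$

Here $\mathcal E^{\rm out}$ collects the edges at outliers, whose weights are negligible.

Taking $f=u$ gives $\mathcal E_n(u)\le\operatorname{osc}_Xu$. Paths with short steps give $(\operatorname{osc}_Xu)^2\le n^C\mathcal E_n(u)$, so $\operatorname{osc}_Xu\le n^C$. The last term in the display is therefore a negligible multiple of $\max|f|$. It follows that $\mathcal E_n(u,\cdot)$ has bounded total variation and converges to $\delta_{\xi_j}-q$. Lemma 6 and uniqueness give constants $c_{j,n}$ such that

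$$G_1\delta_{z_j}(x_i)-c_{j,n}\to\mathcal G_1(x_i,\xi_j)\quad\text{in probability}. \tag{9}$$

Suppose $K=l-1$. Take $Z_j=\{z_j\}$ for $j\le K$, and let $Z_0$ be the rest. Deleted edges have length at least $r_K$. The part $Z_0$ has a spanning tree with edges of length at most $r_{K+1}+o(1)$, where $r_{k+1}=0$. Since $\nu_*\ge|V|^{-2}$, (4) shows that $\eta$ and $\eta/\gamma$ are negligible. Lemma 2 with $U=X$, together with (9), gives the result.

Suppose $K<l-1$. Take $Z_0=X$ and $Z_j=\{z_j\}$ for all $j\le k$. Now $\eta$ is negligible and $\gamma\ge n^{-C}$. By Lemma 1(iii) and Lemma 7, $H\to\mathcal G_m$ at fixed sample points. By Lemma 1(i) and (9), $h_j\to\mathcal G_1(\cdot,\xi_j)$ there, modulo constants.

If $m>2$, then $K=k$ and $\Theta\to0$. If $m\le2$, then $\Theta^{-1}\to0$, because $\nu(X)\to1$. In both cases (5) converges to the stated nonsingular system. □

For $m>2$, the map from labels to $(b_1,\dots,b_K)$ is linear and onto, as is seen by taking $y_i=\sum_jb_j\mathcal G_1(x_i,\xi_j)$. So for label vectors outside $K$ hyperplanes, $f^*$ is unbounded at each of $\xi_1,\dots,\xi_K$. With two unequal labels and one outlier, every $m>2$ gives the same function $b_0+b_1\mathcal G_1(\cdot,\xi_1)$ with $b_1\neq0$.

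The outlier need not be far away. For $k=1$ the proof is unchanged if $z_1$ depends on $n$ and tends to $\xi_1\in\Omega$, provided $r_1\ge\sqrt t\log n$.

### 4.2 Mixture of Gaussians

Now let $\Omega=\mathbb R^d$ with $d\ge1$, assume (2), and add no points to the sample. Let $r_1\ge r_2$ be the two largest edge lengths in the Euclidean minimum spanning tree of $X$. For the standard normal density, Penrose (1998) found the limit law of $r_1$. We need only a rough bound on the gap.

**Lemma 9.** *There is a $C$ such that the event $E_n=\{r_1-r_2\ge(\log n)^{-C}\}$ has probability tending to one.*

*Proof.* Write $\Lambda=\log n$. Each assertion about the sample below holds with probability tending to one. By (2), $X$ lies in a ball $U$ of radius $C\Lambda$, outside which $np<1$. Within distance one of $U$, the density changes by a bounded factor over distances $1/\Lambda$.

Choose a point where $np=\Lambda^{d+1}$. The ball of radius $1/\Lambda$ around it has expected count of order $\Lambda$, so it is occupied. The expected number of its sample points that have a neighbor within $\Lambda^{-4}$ is $O(\Lambda^{2-3d})$, which tends to zero. Hence $r_1\ge\Lambda^{-4}$. If $r_2<\Lambda^{-4}/2$ we are done, so assume the contrary.

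The open ball having a tree edge as its diameter contains no sample point. So each endpoint of the two longest edges lies within $\Lambda^{-4}$ of an empty cube in a fixed grid of side $c\Lambda^{-4}$. There are at most $\Lambda^C$ grid cubes near $U$. Those on which $np$ reaches $\Lambda^{4d+1}$ have expected count at least $c\Lambda$, so all of them are occupied. The endpoints therefore lie in

$$S=\{x\in U:np(x)\le C\Lambda^{4d+1}\}.$$

Count the pairs of distinct segments with endpoints in $X\cap S$ whose lengths differ by at most $s\le1$. Some endpoint belongs to only one of the two segments. Given the others, it must lie in a shell of width $2s$ and radius $O(\Lambda)$, which contributes a factor at most $\Lambda^Cs$ to the expected count. Each of the other endpoints, of which there are at most three, contributes $n\int_Sp\le\Lambda^C$. The expected count is thus at most $\Lambda^{C_1}s$ for some $C_1$. Take $s=\Lambda^{-C_1-1}$. □

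Delete the longest tree edge, and let $Z$ be the smaller of the two components. Define

$$u_n=G_1\nu_Z-c_n,$$

where $\nu_Z$ is $\nu$ conditioned on $Z$, and $c_n$ makes the median on $[-1,1]^d$ zero. This function depends only on the set $X$. It does not involve $m$, $\mu$, or which points are labeled. When $Z$ is a single point, $u_n$ is a constant minus the expected time for the random walk generated by $-L$ to reach that point.

**Theorem 10.** *Let $m>2$.*

*(i) Almost surely, every sequence of indices for which $E_n$ holds has a subsequence along which $u_n$ converges in $L^1$ on every box. Each limit $u$ is smooth and satisfies*

$$\Delta_pu=-1\ \text{ on }\mathbb R^d,\qquad \int|\nabla u|^2p^2=\infty .$$

*(ii) Let $l=2$. Then $1/|u_n(x_1)-u_n(x_2)|$ is bounded in probability, and for every box $B$,*

$$\max_{x\in X\cap B}\left|\hat f(x)-y_2-(y_1-y_2)\frac{u_n(x)-u_n(x_2)}{u_n(x_1)-u_n(x_2)}\right|\to0\quad\text{in probability}.$$

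*(iii) Let $l\ge2$, with labels not all equal. For any continuous positive semi-definite kernel $\mathcal K$, define the spline $f^{\mathcal K}=b_0+\sum_ia_i^{\mathcal K}\mathcal K(\cdot,x_i)$ by $\sum_ia_i^{\mathcal K}=0$ and $f^{\mathcal K}(x_i)+\mu a_i^{\mathcal K}=y_i$. Then $(\hat f(x_i))_{i\le l}$ does not converge in probability to $(f^{\mathcal K}(x_i))_{i\le l}$.*

Part (iii) rules out every continuum regularizer that has a continuous reproducing kernel and only constants in its null space.

*Proof.* (i) On $E_n$, the length $r_1$ is much larger than $\sqrt t$. For large $n$, all sample points of a given box therefore lie in the same component. Since large boxes contain most of the sample, $Z$ eventually avoids every box. Hence $\nu_Z-\nu\to-q$ against compactly supported functions.

Lemma 6 gives compactness and the equation $\operatorname{div}(p^2\nabla u)=q$. Elliptic regularity makes $u$ smooth. Let $\chi_j$ be cutoffs increasing to one with $|\nabla\chi_j|\le1/j$. Then $\int p^2\nabla u\cdot\nabla\chi_j\to-1$, while $\int p^2|\nabla\chi_j|^2\to0$. So the energy of $u$ is infinite.

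(ii) The first and second derivatives of a smooth function vanish almost everywhere on each of its level sets. As $\Delta_pu=-1$, the level sets of every limit $u$ are null. By (i), along indices satisfying $E_n$, the empirical distributions of $u_n$ are tight and all their limit points are atomless. Thus, almost surely,

$$\lim_{s\to0}\ \limsup_n\ \frac{1_{E_n}}{n^2}\,\big|\{(x,y)\in X^2:|u_n(x)-u_n(y)|\le s\}\big|=0 .$$

Exchangeability and Fatou's lemma show that $1/|u_n(x_1)-u_n(x_2)|$ is bounded in probability. Tightness shows the same for each $u_n(x_i)$.

Take $Z_1=Z$ and $Z_0=X\setminus Z$. A tree edge is a shortest edge across its cut, so all deleted edges have length at least $r_1$. Both parts are spanned by edges of length at most $r_2$. By (4),

$$\eta\le n^Ce^{-r_1^2/t},\qquad \eta/\gamma\le n^Ce^{-(r_1^2-r_2^2)/t}.$$

Both are negligible on $E_n$. Enlarge $B$ so that it contains $x_1$ and $x_2$ with probability as close to one as we wish, and apply Lemma 2 with $U=X\cap B$.

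(iii) Use Lemma 1 with the same partition. Comparing $\hat f$ with the zero function in (1) gives

$$\mu^2|a|^2+\mu\Theta b^2\le\sum_iy_i^2 .$$

Hence $a$ is bounded, and $|a(h_1)|=\Theta|b|\le C\sqrt\Theta$ is negligible on $E_n$. By Lemma 1(i), $\sum_ia_iu_n(x_i)\to0$ in probability.

Suppose the fitted values converge to those of $f^{\mathcal K}$. Then $a\to a^{\mathcal K}$, so $\sum_ia_i^{\mathcal K}u_n(x_i)\to0$ in probability. By exchangeability, the average of $\min(1,|\sum_ia_i^{\mathcal K}u_n(x_i)|)$ over all choices of the labeled tuple in $X$ tends to zero in mean.

Pass to a subsequence along which, almost surely, this average tends to zero and $E_n$ eventually holds. Part (i) then gives a limit $u$ with

$$\sum_ia_i^{\mathcal K}(x_1,\dots,x_l)\,u(x_i)=0$$

for almost every tuple. By continuity, this holds for every tuple.

Order the labels so that $y_1$ is largest, and set $x_2=\dots=x_l$. The identity becomes $a_1^{\mathcal K}(u(x_1)-u(x_2))=0$. If $a_1^{\mathcal K}=0$, then $f^{\mathcal K}$ is constant, equal both to $y_1$ and to the mean of the other labels. This is impossible. Hence $u(x_1)=u(x_2)$ for all $x_1,x_2$, which contradicts $\Delta_pu=-1$. □

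By (ii), two unequal labels asymptotically choose only a threshold and an orientation for the classifier. The family of possible decision boundaries consists of the level sets of $u_n$, and it is fixed before any label is seen.

The experiment of Zhou and Belkin (2011) uses the symmetric normalized Laplacian. Let $\hat p$ be the degree divided by $n(\pi t)^{d/2}$. The substitution $f=\sqrt{\hat p}\,g$ turns that problem into the random walk problem with labels $y_i/\sqrt{\hat p(x_i)}$, and with $\mu a_i$ in (5) replaced by a multiple of $a_i/\hat p(x_i)$. This does not affect Lemma 2, so (ii) holds for $g$ with these labels.

## 5 Discussion

The power $\lambda^m$ ties together two separate features of a regularizer. Its growth at infinity controls spikes at the labels, and its decay at zero controls the influence of outliers.

To separate them, replace $L^m$ by $F(L)$, where $F$ is continuous and vanishes only at zero, being positive elsewhere. In the proof of Theorem 3 we then have $\Theta=F(\lambda_2)\lambda_2^{-2}\|\Pi e_1\|^2$, and $H$ converges by continuity of the functional calculus. The theorem therefore holds with

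$$\theta=\frac1{\nu(X)\nu(z)}\lim_{\lambda\to0}\frac{F(\lambda)}{\lambda^2}$$

whenever this limit exists in $[0,\infty]$. In particular, $L^m+\tau L$ with $\tau>0$ ignores the outlier of Theorem 3 for every $m$, and it keeps the growth of $L^m$. Zhou and Belkin (2011) list sums of powers as a possible variant. Our results give a reason to keep the linear term.

The theorems concern exact minimizers. The large sample results use Gaussian weights with shrinking bandwidth, and they do not cover unweighted nearest neighbor graphs. For normalized Laplacians we also rely on $w_{xx}=1$, as the Gaussian formula prescribes.

Finally, Theorem 10 describes the solution for two labels and proves inconsistency for any number. It does not say which solutions of $\Delta_pu=-1$ occur as limits, nor does it identify the limit for three or more labels. Both questions require following the current from an outlier through the sparse tails of the sample, and we leave them open.

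## References

N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36, 1957.

M. Black, L. Lin, W.-K. Wong, and A. Nayyeri. Biharmonic distance of graphs and its higher-order variants: Theoretical properties with applications to centrality and clustering. In *ICML*, 2024.

L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 87, 1989.

R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 21, 2006.

M. M. Dunlop, D. Slepčev, A. M. Stuart, and M. Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. *Appl. Comput. Harmon. Anal.*, 49, 2020.

N. García Trillos, R. Murray, and M. Thorpe. Rates of convergence for regression with the graph poly-Laplacian. *Sampl. Theory Signal Process. Data Anal.*, 21, 2023.

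N. García Trillos and D. Slepčev. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.*, 220, 2016.

F. Hoffmann, B. Hosseini, Z. Ren, and A. M. Stuart. Consistency of semi-supervised learning algorithms on graphs: Probit and one-hot methods. *J. Mach. Learn. Res.*, 21, 2020.

R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

B. Nadler, N. Srebro, and X. Zhou. Statistical analysis of semi-supervised learning: The limit of infinite unlabelled data. In *NIPS 22*, 2009.

A. Y. Ng, M. I. Jordan, and Y. Weiss. On spectral clustering: Analysis and an algorithm. In *NIPS 14*, 2002.

M. D. Penrose. Extremes for the minimal spanning tree on normally distributed points. *Adv. Appl. Probab.*, 30, 1998.

A. Weihs and M. Thorpe. Consistency of fractional graph-Laplacian regularization in semi-supervised learning with finite labels. *SIAM J. Math. Anal.*, 56, 2024.

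X. Zhou and M. Belkin. Semi-supervised learning by higher order regularization. In *AISTATS*, 2011.
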